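# Minimax Estimation of the Image Distribution in Spatial Quantile Regression with a Matérn Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial quantile function-on-scalar regression joins linear conditional quantiles at each pixel by a Matérn copula, and so defines a generative model for images. This paper determines how well the law of the entire image can be learned from $n$ images on a regular grid of $m$ pixels in dimension $d$. The coefficient functions are Hölder smooth in location and quantile level, with location-scale tails. The copula is Gaussian or Student-t, with unknown range, known smoothness $\nu\ne1$ and known degrees of freedom above $2\nu+d-2$. We obtain the minimax squared Hellinger risk up to constants, for all $n$ and all large $m$. It is attained by joint likelihood over a finite, though very large, net. Consistent generation in total variation is possible if and only if $n/m^\chi\to\infty$, for an explicit exponent $\chi$. This exponent tends to zero as the coefficients become smoother, and it can jump when their smoothness crosses $\nu+d/2$. In contrast, under mild conditions on the fitted margins, estimating the quantiles first by check loss gives a Kullback–Leibler error of order at least $m/n$ when $1\ll n\ll m/\log m$, whatever correlation matrix is fitted afterwards.

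## 1 Introduction

Regression with a curve or an image as the response is a central topic of functional data analysis (Ramsay and Silverman, 2005). For the mean function, Cai and Yuan (2011) found the optimal rates and the transition between sparse and dense sampling. Quantile regression (Koenker and Bassett, 1978) describes more than the mean. It has been adapted to spatial and longitudinal responses by Reich et al. (2011), Reich (2012), Wang et al. (2019) and Chen and Tokdar (2021), among others.

Zhang et al. (2022) proposed the spatial quantile function-on-scalar regression model (SQR) for medical images. It specifies linear conditional quantiles at every pixel and ties the pixels together by a Student-t copula with Matérn correlation. Its purpose is to describe the conditional law of the whole image and to generate new images from that law. Their minimax rates, however, concern the coefficient functions in the $L_2$ norm and do not involve the copula. They leave open whether the fitted law is close to the true one.

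In this paper, we study that question. It is delicate because neighbouring pixels are almost perfectly dependent, so that two laws with nearly equal margins can be nearly singular. Moreover, pixels often far outnumber images. Brachem et al. (2026), for instance, fit a related generator at more than 50,000 locations from as few as 10 fields.

The problem differs from earlier ones in three respects. First, likelihood theory for semiparametric copulas (Chen et al., 2006) and minimax theory for transport-based density estimators (Wang and Marzouk, 2022) keep the dimension fixed. In regular models of fixed dimension, fitting the margins first costs only a constant factor (Joe, 2005), and this is common practice; see Bücher and Klein (2026). Second, work on high-dimensional Gaussian copulas, such as Liu et al. (2012), mainly targets the correlation matrix and its inverse. Third, fixed-domain asymptotics mostly concerns Gaussian fields (Stein, 1999). The closest results for transformed fields are those of Hirano and Yajima (2013) and Bevilacqua and Araya (2026). They show that a fixed transformation preserves the spectral tail, and they deduce that kriging is asymptotically optimal. We need nonasymptotic bounds that are uniform over unknown, spatially varying transformations. The idea that fine increments reveal the slope of such a transformation is familiar from the estimation of diffusion coefficients (Hoffmann, 1999).

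The paper makes three contributions, under assumptions A1–A3 below. First, we give matching upper and lower bounds for estimating the conditional law of the image, with no logarithmic gap and no relation imposed between $n$ and a large $m$. Second, we find the exact order $m^\chi$ of the number of images needed for generation. For planar images with $\nu=5/2$ and a common smoothness $r$ in location and quantile level, $\chi$ is $3/2$ at $r=7/2$ and is below $3/5$ for every $r>7/2$. Third, we show that fitting the quantiles first can lose a power of $m$. Under conditions B1–B3, its Kullback–Leibler error diverges in regimes where the optimal error tends to zero.

Section 2 specifies the model, and Section 3 describes the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Spatial Quantile Regression and Copula Models

Let $\mathcal S=[0,1]^d$, and let $s_1,\dots,s_m$ be the points of $\{1/N,2/N,\dots,1\}^d$, so that $m=N^d$. The covariate $\mathbf x$ has an arbitrary law $\mu$ on a compact set $\mathcal X\subset\mathbb R^p$, and its first coordinate is one.

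Given $\mathbf x$, let $G$ be a centred Matérn Gaussian field with unit variance and spectral density

$$f(\xi)=c_{\nu,d}\,\vartheta^{2\nu}(\vartheta^2+|\xi|^2)^{-\kappa},\qquad \kappa=\nu+d/2,\qquad \vartheta=\exp(\boldsymbol\alpha^T\mathbf x).$$

Let $W>0$ be independent of $(\mathbf x,G)$, with $\varrho W^2\sim\chi^2_\varrho$. The case $\varrho=\infty$ means $W=1$. The field $Z=G/W$ has the Student-t marginal distribution function $F$, which is standard normal when $\varrho=\infty$. The response is

$$Y(s)=\mathbf x^T\boldsymbol\beta(s,Z(s)),$$

where $z\mapsto\mathbf x^T\boldsymbol\beta(s,z)$ is increasing. The conditional $\tau$-quantile of $Y(s)$ is then $\mathbf x^T\boldsymbol\beta_\tau(s)$, with $\boldsymbol\beta_\tau(s)=\boldsymbol\beta(s,F^{-1}(\tau))$, and the copula is Student-t or Gaussian. This is the SQR model of Zhang et al. (2022), who also hold $\nu$ and $\varrho$ fixed.

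For $t>0$, put $k=\lceil t\rceil-1$. The $C^t$ norm is the largest among the supremum norms of the derivatives of order at most $k$ and the $(t-k)$-Hölder constants of those of order $k$. Fix $r>0$, $\gamma>1$, $z_0\ge1$ and $L>4z_0$, and set $\sigma=\min(r,\gamma)$. We regard $\boldsymbol\beta$ as defined on $\mathbb R^d\times\mathbb R$ and assume the following.

* **A1.** The values $\nu>0$ and $\varrho\in(0,\infty]$ are known, with $\nu\ne1$ and $\varrho>2\kappa-2$. Also $|\boldsymbol\alpha|\le L$.
* **A2.** On $\mathbb R^d\times[-2z_0,2z_0]$, each component of $\boldsymbol\beta$ has norm at most $L$ in $C^r$ as a function of $s$, in $C^\gamma$ as a function of $z$, and in $C^\sigma$ jointly.
* **A3.** We have $\mathbf x^T\partial_z\boldsymbol\beta\ge1/L$ for all $\mathbf x\in\mathcal X$. The function $\boldsymbol\beta(s,\cdot)$ is affine on $(-\infty,-z_0]$ and on $[z_0,\infty)$.

Under A3, each tail has an unknown location and scale that vary with $s$ and $\mathbf x$. Parametric tails are also used by Reich (2012) and Brachem et al. (2026).

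Let $\Theta$ be the set of such $\theta=(\boldsymbol\beta,\boldsymbol\alpha)$. Write $P_\theta$ for the conditional law of $\mathbf Y=(Y(s_1),\dots,Y(s_m))$ given $\mathbf x$, and $p_\theta$ for its density. We observe $n$ independent copies $(\mathbf x_i,\mathbf Y_i)$.

The losses are the squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, the Kullback–Leibler divergence $\mathrm{KL}$ and the total variation distance $\mathrm{TV}$, each averaged over $\mathbf x\sim\mu$. A small TV error means that a generated image cannot be told from a fresh real one, even by someone who knows the true law and the training data. Constants $c,C>0$ may depend on $d,p,\nu,\varrho,r,\gamma,z_0,L$ and $\mathcal X$, but never on $n$ or $m$.

## 3 Estimation Procedures

### 3.1 Joint Likelihood for the Quantiles and the Copula

For $0<\epsilon\le1$, define

$$D(\epsilon)=\epsilon^{-1/\gamma}\min(m,\epsilon^{-d/r}),\qquad B(\epsilon)=m\epsilon^{2-2/\gamma}+\epsilon^2\Lambda(\epsilon)^{2\kappa},$$

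where

$$\Lambda(\epsilon)=\begin{cases}\min(N,\epsilon^{-1/\sigma}),&\sigma>\kappa,\\ N,&\sigma\le\kappa.\end{cases}$$

Here $D(\epsilon)$ counts the parameters needed to describe $\boldsymbol\beta$ to accuracy $\epsilon$. The quantity $B(\epsilon)$ will bound the effect of such an error on the law of one image. Both functions are continuous, and for $0<t\le1$,

$$B(t\epsilon)\le t^{c}B(\epsilon),\qquad D(\epsilon)\le D(t\epsilon)\le t^{-C}D(\epsilon).\tag{1}$$

Hence the equation $nB(\epsilon)=D(\epsilon)$ has a unique solution $\epsilon_*\in(0,1)$. Put

$$\psi_{nm}=B(\epsilon_*)\asymp\inf_{0<\epsilon\le1}\{B(\epsilon)+D(\epsilon)/n\}.$$

Let $\mathcal S_\epsilon$ be the grid if $\epsilon\le N^{-r}$, and the cube $[-1,2]^d$ otherwise. Call $\theta,\tilde\theta\in\Theta$ *$\epsilon$-close* if

$$|\boldsymbol\beta-\tilde{\boldsymbol\beta}|\le\epsilon\ \text{ on }\mathcal S_\epsilon\times[-2z_0,2z_0],\qquad|\boldsymbol\alpha-\tilde{\boldsymbol\alpha}|\le\epsilon^2.$$

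Let $\mathcal N\subset\Theta$ be a smallest set that contains a point $\epsilon_*$-close to each $\theta\in\Theta$. We use two classical constructions (Barron and Cover, 1991; Yang and Barron, 1999):

$$\hat\theta=\arg\max_{\theta\in\mathcal N}\sum_{i=1}^n\log p_\theta(\mathbf Y_i\mid\mathbf x_i),\qquad \hat P_{\rm mix}=\frac1n\sum_{k=0}^{n-1}\sum_{\theta\in\mathcal N}\pi_k(\theta)P_\theta.$$

Here $\pi_k$ is the posterior given the first $k$ observations, under the uniform prior on $\mathcal N$.

### 3.2 Two-Step Estimation

Zhang et al. (2022) fit the quantiles by penalized check loss and then fit the copula. To cover procedures of this kind, fix levels $0<\tau_1<\tau_2<\tau_3<1$. We call a fitted conditional law $\hat P$ a *two-step estimator* if it satisfies the following conditions, the first two with probability tending to one.

* **B1.** For each $\mathbf x$, its marginal densities are positive and bounded by a fixed constant. Its copula is Student-t with $\varrho$ degrees of freedom and any nonsingular correlation matrix, which may depend on $\mathbf x$ and the data.
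* **B2.** Its $\tau_l$-quantiles have the form $\mathbf x^T\hat{\boldsymbol\beta}_l(s_j)$, and for $l=1,2,3$,
$$\#\{(i,j):Y_i(s_j)<\mathbf x_i^T\hat{\boldsymbol\beta}_l(s_j)\}\le nm\tau_l\le\#\{(i,j):Y_i(s_j)\le\mathbf x_i^T\hat{\boldsymbol\beta}_l(s_j)\}.$$
* **B3.** For $l=1,2,3$, we have $m^{-1}\sum_j|\hat{\boldsymbol\beta}_l(s_j)-\boldsymbol\beta_{\tau_l}(s_j)|^2=o_P(n^{-1/2})$.

The inequalities in B2 are the first-order condition for an unpenalized constant in the intercept. They hold for the primal-dual estimator of Zhang et al. (2022), with any kernel and smoothing parameter, and also for pixelwise quantile regression. Condition B3 asks for much less than the usual order $n^{-1}$.

## 4 Optimal Rate of Convergence

### 4.1 Minimax lower bound

**Theorem 4.1.** *Under A1–A3, there are constants $c>0$ and $m_0$ such that, for all $n\ge1$ and $m\ge m_0$,*

$$\inf_{\tilde P}\sup_{\theta\in\Theta}\mathbb E_\theta H^2(P_\theta,\tilde P)\ge c\min(1,\psi_{nm}).$$

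*The infimum is over all estimators of the conditional law, including those outside the model.*

**Remark 4.1.** Suppose that $r=\gamma>\kappa$ and that the grid is dense, in the sense that $n\le N^{2r+1-2\max(\nu,1)}$. Then $\epsilon_*^{1/r}\ge c/N$, and

$$\psi_{nm}\asymp m\,(nm)^{-\frac{2(r-1)}{2(r-1)+d+1}}+n^{-\frac{2(r-\kappa)}{2(r-\kappa)+d+1}}.$$

The first term is $m$ times the classical rate for a function of $d+1$ variables and smoothness $r-1$, based on $nm$ *independent* observations. It comes from the slope of the quantile function. The second term is a nonparametric rate in $n$ after the loss of $\kappa$ derivatives.

### 4.2 Minimax upper bound

**Theorem 4.2.** *Under A1–A3, for all $n$ and $m$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta H^2(P_\theta,P_{\hat\theta})\le C\min(1,\psi_{nm}),\qquad\sup_{\theta\in\Theta}\mathbb E_\theta\mathrm{KL}(P_\theta,\hat P_{\rm mix})\le C\psi_{nm}.$$

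For $m\ge m_0$, the minimax squared Hellinger risk is therefore of order $\min(1,\psi_{nm})$. Since $H^2\le\mathrm{KL}$, the minimax Kullback–Leibler risk has the same order whenever $\psi_{nm}\le1$.

**Corollary 4.1.** *Assume A1–A3, and define*

$$\chi=\frac\iota\gamma+\min\Big(1,\frac{d\iota}r\Big),\qquad\iota=\begin{cases}\gamma/(2\gamma-2),&\sigma>\kappa,\\ \max\{\gamma/(2\gamma-2),\ \kappa/d\},&\sigma\le\kappa.\end{cases}$$

*Along any sequence with $m\to\infty$, the minimax risk in total variation tends to zero if and only if $n/m^\chi\to\infty$. The same holds for $H^2$ and $\mathrm{KL}$.*

**Remark 4.2.** Let $r=\gamma$ and $\nu>1$. Then $\chi=(d+1)/(2r-2)$ for $r>\kappa$, while $\chi=1+1/d$ at $r=\kappa$. The exponent is thus discontinuous at $\kappa$, which is the order of the Cameron–Martin space of $G$. The table gives $\chi$ for $\nu=5/2$, the value used by Zhang et al. (2022).

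| | $r=2$ | $r=3$ | $r=4$ | $r=6$ |
|---|---|---|---|---|
| $d=1$ | 5/2 | 2 | 1/3 | 1/5 |
| $d=2$ | 15/8 | 19/12 | 1/2 | 3/10 |
| $d=3$ | 5/3 | 13/9 | 4/3 | 2/5 |

### 4.3 Lower bound for two-step estimation

**Theorem 4.3.** *Assume A1–A3, and fix $\theta\in\Theta$ and $\mu$. Let $n,m\to\infty$ with $n\log m/m\to0$. Every estimator $\hat P$ satisfying B1–B3 has*

$$\lim_{a\downarrow0}\ \liminf_{n,m}\ \mathbb P_\theta\big(\mathrm{KL}(P_\theta,\hat P)\ge a\,m/n\big)=1.$$

**Remark 4.3.** This bound holds at every parameter value, however smooth, and even if the true correlation matrix is supplied. If $\chi<1$ and $m^\chi\ll n\ll m/\log m$, the error of every two-step estimator diverges, while that of $\hat P_{\rm mix}$ tends to zero.

**Remark 4.4.** Formula (5) below explains the gap. A smooth shift of the latent score $z$ has a cost that does not grow with $m$, but an error in the slope in $z$ is paid for at every pixel. Condition B2 makes each quantile level follow its own sampling fluctuation of order $n^{-1/2}$. This creates a slope error of the same order.

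## 5 Discussions

Under A1–A3, smooth SQR models can be learned in full from far fewer images than pixels, and the required number is known up to constants. In that regime, the balance between positive and negative residuals that defines quantile regression becomes an obstacle to accurate generation.

Several questions remain open. First, the optimal estimators use the smoothness indices and search an exponentially large net. We do not provide a practical algorithm. Second, the theory assumes a regular grid, a correctly specified copula and no measurement noise. It does not cover $\nu=1$, small degrees of freedom or nonparametric tails. Third, Theorem 4.3 concerns the Kullback–Leibler loss only, and we do not claim the same conclusion in total variation.

## Appendix

Fix an integer $K>\max(\kappa,1)$. In Section A.1, we condition on $\mathbf x$, and all bounds are uniform in $\mathbf x$. Let $\Sigma$ be the correlation matrix of $\mathbf G=(G(s_j))_j$. Write $Z_j=Z(s_j)$ and $\langle v,v'\rangle_\Sigma=v^T\Sigma^{-1}v'$. By A1, $f(\xi)\asymp(1+|\xi|)^{-2\kappa}$.

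### A.1 Four lemmas

Let $\nabla_\ell$ be the $K$th forward difference in the first coordinate with step $\ell/N$, for an integer $\ell\ge1$.

**Lemma A.1.** *For $v\in\mathbb R^m$:*

*(a) if $v_j=\phi(s_j)$, then $\|v\|_\Sigma\le C\|\phi\|_{H^\kappa(\mathcal S)}$, where $H^\kappa$ is the Sobolev space;*

*(b) $\|v\|_\Sigma^2\le CN^{2\nu}\sum_jv_j^2$;*

*(c) $\sum_j(\nabla_\ell v)_j^2\le Cm(\ell/N)^{2\kappa}\|v\|_\Sigma^2$, the sum being over the sites where the difference is defined.*

*Proof.* The norm $\|v\|_\Sigma$ is the least norm of an interpolant of $v$ in the reproducing kernel Hilbert space of $G$. This space is $H^\kappa(\mathbb R^d)$ with an equivalent norm (Wendland, 2005, Chapters 10 and 13). Part (a) follows by Sobolev extension.

For (b), interpolate $v$ by smooth bumps of width $1/N$ with disjoint supports. The squared $H^k$ norm of this interpolant is at most $CN^{2k-d}\sum v_j^2$ for $k=0$ and $k=K$. By interpolation, the same holds for $k=\kappa$.

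For (c), take coefficients $e_j$ and put $\hat e(\xi)=\sum_je_j\exp(i\xi^Ts_j)$. Then

$$\operatorname{Var}(e^T\nabla_\ell\mathbf G)=\int|\hat e(\xi)|^2\,|\exp(i\ell\xi_1/N)-1|^{2K}f(\xi)\,d\xi.$$

The weight multiplying $|\hat e|^2$ is at most $C\min\{(\ell/N)^{2\kappa},|\xi|^{-2\kappa}\}$. Since $2\kappa>d$, its periodization with period $2\pi N$ is at most $C(\ell/N)^{2\kappa}$. By Parseval's identity, the variance is at most $Cm(\ell/N)^{2\kappa}|e|^2$. The Cauchy–Schwarz inequality bounds $(e^T\nabla_\ell v)^2$ by this variance times $\|v\|_\Sigma^2$. Take $e=\nabla_\ell v$. ∎

The paths of $G$ are not in $H^\kappa$. The next lemma shows that the resulting factor $m$ multiplies only the derivative in $z$. Its proof adapts the interpolation method used for composition in Sobolev spaces (Brezis and Mironescu, 2001).

**Lemma A.2.** *Let $0<\lambda\le1$ and $0<A'\le A/\lambda$. Suppose that $u$ is smooth on $\mathcal S\times\mathbb R$ and that, for multi-indices with $|\mathbf i|\le K$,*

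$$|\partial_s^{\mathbf i}u(s,z)|\le A\lambda^{-|\mathbf i|}(1+|z|),\qquad|\partial_{s,z}^{\mathbf i}\partial_zu(s,z)|\le A'\lambda^{-|\mathbf i|}.$$

*Then $V=(Wu(s_j,Z_j))_j$ satisfies $\mathbb E\|V\|_\Sigma^2\le C(mA'^2+A^2\lambda^{-2\kappa})$.*

*Proof.* If $\lambda\le1/N$, Lemma A.1(b) gives the bound $CA^2N^{2\kappa}$, which suffices. So let $\lambda>1/N$. Condition on $W=w$, and put $\phi(s)=wu(s,G(s)/w)$. Write $[\phi]_k=(\mathbb E\|\phi\|^2_{H^k(\mathcal S)})^{1/2}$. By Hölder's inequality, these norms satisfy the Sobolev interpolation inequalities.

We shall construct $t_0\in[1,N]$ and smooth fields $\phi_t$, $t\ge t_0$, with three properties:

1. $\sup_s\mathbb E|\phi(s)-\phi_t(s)|^2\le CA'^2t^{-2\nu}$;
2. if $t_0<N$, then $[\phi_t]_K\le CA't^{K-\nu}$;
3. $[\phi_{t_0}]_\kappa\le C\{\sqrt m\,A'+(1+w+w^{1-\kappa})A\lambda^{-\kappa}\}$.

These properties imply the lemma. Put $t_k=2^kt_0$, and let $k_*$ be the first index with $t_{k_*}\ge N$. For $1\le k\le k_*$, interpolation between the orders $0$ and $K$ gives

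$$[\phi_{t_k}-\phi_{t_{k-1}}]_\kappa\le CA't_k^{\kappa-\nu}=CA't_k^{d/2}.$$

The sum of these bounds is at most $CA'\sqrt m$. Apply Lemma A.1(a) to $\phi_{t_{k_*}}$. Apply Lemma A.1(b) to $\phi-\phi_{t_{k_*}}$, which by property 1 contributes at most $CmA'^2$ to the second moment. Finally, integrate over $w$, noting that $\mathbb EW^{2-2\kappa}<\infty$ by A1.

*Construction for $\nu>1$.* Let $G_t$ be the part of $G$ with frequencies $|\xi|\le t$, and put $\phi_t(s)=wu(s,G_t(s)/w)$. Property 1 follows from $|\phi-\phi_t|\le A'|G-G_t|$.

Put $\Omega=t^{(K-\nu)/(K-1)}$. The integral $\int_{|\xi|\le t}|\xi|^{2k}f$ is at most $C\Omega^{2(k-1)}$ for $k=1$ and $k=K$, and hence for all $k$ between them. As $G_t$ is Gaussian, each fixed $L_q$ norm of a $k$th derivative of $G_t$ is at most $C\Omega^{k-1}$.

By the chain rule, a $K$th derivative of $\phi_t$ is a sum of a term $w\,\partial_s^{\mathbf i}u$ with $|\mathbf i|=K$ and terms

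$$w^{1-l}(\partial_s^{\mathbf i}\partial_z^lu)\prod_{k=1}^l\partial^{\mathbf i_k}G_t,\qquad l\ge1,\quad|\mathbf i_k|\ge1,\quad|\mathbf i|+\sum_k|\mathbf i_k|=K.$$

The first term has root mean square at most $C(1+w)A\lambda^{-K}$. With $\lambda_w=\lambda\min(1,w)$, each other term has root mean square at most

$$CA'\lambda_w^{-(|\mathbf i|+l-1)}\Omega^{K-|\mathbf i|-l}\le CA'(\lambda_w^{1-K}+t^{K-\nu}).$$

Thus, with $R=(1+w)A/\lambda\ge A'$,

$$[\phi_t]_1\le CR,\qquad[\phi_t]_K\le C(R\lambda_w^{1-K}+A't^{K-\nu}).$$

The last two summands are equal at some $t'\ge1$. Take $t_0=\min(N,t')$, which gives property 2. Interpolation between the orders $1$ and $K$ gives $[\phi_{t_0}]_\kappa\le CR\lambda_w^{1-\kappa}$, and hence property 3.

*Construction for $\nu<1$.* Take a smooth, compactly supported probability density $\eta$. For $t\ge1/\lambda$, put

$$\phi_t(s)=\int wu\big(s,G(s')/w\big)\,t^d\eta(t(s-s'))\,ds'.$$

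Property 1 follows from $\mathbb E|G(s)-G(s')|^2\le C|s-s'|^{2\nu}$.

Differentiate $K$ times by the Leibniz rule. If $k\ge1$ derivatives fall on the kernel, the differentiated kernel has integral zero. We may then subtract the same expression with $G(s)$ in place of $G(s')$. The term therefore has root mean square at most $CA'\lambda^{k-K}t^{k-\nu}\le CA't^{K-\nu}$. With $R=(1+w)A+A'\lambda^\nu$, we obtain

$$[\phi_t]_0\le CR,\qquad[\phi_t]_K\le C(R\lambda^{-K}+A't^{K-\nu}).$$

The last two summands are equal at some $t'\ge1/\lambda$. Take $t_0=\min(N,t')$. Then property 2 holds, and $[\phi_{t_0}]_\kappa\le CR\lambda^{-\kappa}$. This gives property 3, because $\lambda^{\nu-\kappa}=\lambda^{-d/2}\le\sqrt m$. ∎

For $\theta,\tilde\theta\in\Theta$, put $q=\mathbf x^T\boldsymbol\beta$ and $\tilde q=\mathbf x^T\tilde{\boldsymbol\beta}$. Let $h_j$ and $\tilde h_j$ be the inverses of $q(s_j,\cdot)$ and $\tilde q(s_j,\cdot)$, and write $h(y)=(h_j(y_j))_j$. Define $u$, $V$ and $u_j'$ by

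$$\tilde q(s,z+u(s,z))=q(s,z),\qquad V_j=Wu(s_j,Z_j),\qquad u_j'=\partial_zu(s_j,Z_j).$$

Given $W$, the vector $V$ is a Lipschitz function of $\mathbf G$ with Jacobian $\operatorname{diag}(u_j')$. Put $M=\langle\mathbf G,V\rangle_\Sigma-\sum_ju_j'$. Gaussian integration by parts (Nualart, 2006, Section 1.3) gives

$$\mathbb EM=0,\qquad\mathbb EM^2=\mathbb E\|V\|_\Sigma^2+\sum_j\mathbb Eu_j'^2.\tag{2}$$

**Lemma A.3.** *If $\theta$ and $\tilde\theta$ are $\epsilon$-close, then*

$$\mathbb E\|V\|_\Sigma^2+\sum_j\mathbb Eu_j'^2\le CB(\epsilon),\qquad\mathrm{KL}(P_\theta,P_{\tilde\theta})\le CB(\epsilon).\tag{3}$$

*Proof.* By A2 and A3, we have $c\le1+\partial_zu\le C$. There is a constant $z_*$ such that $u(s,\cdot)$ is affine on each half-line $\pm z\ge z_*$. On each bounded range of $z$, the function $u$ is bounded in $C^\gamma$ as a function of $z$ and in $C^\sigma$ jointly. This follows from the implicit function theorem, or directly from $\partial_z\tilde q\ge1/L$ when $\sigma\le1$. Also $|u|\le C\epsilon(1+|z|)$ on $\mathcal S_\epsilon\times\mathbb R$.

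On a fixed interval, the Landau–Kolmogorov inequality states that

$$\|g'\|_\infty\le C\|g\|_\infty^{1-1/\gamma}\|g\|_{C^\gamma}^{1/\gamma}.\tag{4}$$

Together with the affine tails, it gives $|u_j'|\le C\epsilon^{1-1/\gamma}$. This bounds the sum in (3).

If $\Lambda(\epsilon)=N$, Lemma A.1(b) gives $\mathbb E\|V\|_\Sigma^2\le C\epsilon^2N^{2\kappa}$, as required. Otherwise $\sigma>\kappa$ and $\epsilon>N^{-\sigma}\ge N^{-r}$, so $\mathcal S_\epsilon=[-1,2]^d$. In this case, take a smooth kernel $\eta$ on the unit ball of $\mathbb R^{d+1}$, with integral one and vanishing moments of orders $1,\dots,\lceil\sigma\rceil$. Let $\eta_k$ be its rescaling to width $\lambda_k=2^{-k}\epsilon^{1/\sigma}$, and put $\epsilon_k=\lambda_k^\sigma$. Then $u=\sum_{k\ge0}u^{(k)}$, where

$$u^{(0)}=u*\eta_0,\qquad u^{(k)}=u*(\eta_k-\eta_{k-1})\quad(k\ge1).$$

For $|\mathbf i|\le K$, the function $\lambda_k^{|\mathbf i|}\partial^{\mathbf i}u^{(k)}$ is the convolution of $u$ with a kernel of bounded $L_1$ norm. On $\mathcal S\times\mathbb R$, it is at most $C\epsilon_k(1+|z|)$ in absolute value. For $k=0$ this follows from the bound on $|u|$, and for $k\ge1$ from Taylor's formula and the vanishing moments. It also has affine tails and is bounded in $C^\gamma$ on bounded ranges of $z$. By (4), its derivative in $z$ is at most $C\epsilon_k^{1-1/\gamma}$.

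Since $\sigma\le\gamma$, Lemma A.2 applies to $u^{(k)}$ with $A=C\epsilon_k$ and $A'=C\epsilon_k^{1-1/\gamma}$. Minkowski's inequality gives

$$(\mathbb E\|V\|_\Sigma^2)^{1/2}\le C\sum_{k\ge0}\big(\sqrt m\,\epsilon_k^{1-1/\gamma}+\epsilon_k^{1-\kappa/\sigma}\big)\le CB(\epsilon)^{1/2}.$$

For the second bound, note that revealing $W$ can only increase the divergence. If $\tilde{\boldsymbol\alpha}=\boldsymbol\alpha$, the log-likelihood ratio of $(\mathbf Y,W)$ is

$$\tfrac12\|\mathbf G+V\|_\Sigma^2-\tfrac12\|\mathbf G\|_\Sigma^2-\sum_j\log(1+u_j')=M+\tfrac12\|V\|_\Sigma^2+\sum_j\{u_j'-\log(1+u_j')\},\tag{5}$$

as in Talagrand (1996). By (2) and the first bound, its mean is at most $CB(\epsilon)$.

Changing $\boldsymbol\alpha$ to $\tilde{\boldsymbol\alpha}$ multiplies the spectral density by a factor between $e^{-C\epsilon^2}$ and $e^{C\epsilon^2}$. The same holds for $\Sigma$ as a quadratic form. This adds at most $C\epsilon^2(m+\|\mathbf G+V\|_\Sigma^2)$ to (5), and the mean of that quantity is at most $CB(\epsilon)$. ∎

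The last lemma is the computation behind the transport proof of the Prékopa–Leindler inequality (Villani, 2003, Chapter 6), with the remainder retained. Call $T:\mathbb R^m\to\mathbb R^m$ *triangular* if $T_j$ depends only on $y_1,\dots,y_j$ and is a locally Lipschitz bijection in $y_j$ with almost everywhere positive derivative. By successive integration,

$$p_T=(2\pi)^{-m/2}e^{-|T|^2/2}\prod_j\partial_jT_j$$

is then a probability density. Put $\Psi(t)=\log\cosh(t/2)$.

**Lemma A.4.** *If $T$ and $\tilde T$ are triangular, then so is $\bar T=(T+\tilde T)/2$, and*

$$\sqrt{p_Tp_{\tilde T}}=p_{\bar T}\,e^{-\Xi},\qquad\Xi=\tfrac18|T-\tilde T|^2+\sum_j\Psi\Big(\log\frac{\partial_j\tilde T_j}{\partial_jT_j}\Big).$$

*Proof.* Use the identity $(|T|^2+|\tilde T|^2)/4=|\bar T|^2/2+|T-\tilde T|^2/8$, together with $(a+b)/(2\sqrt{ab})=\cosh\{\frac12\log(b/a)\}$. ∎

### A.2 Proof of Theorem 4.1

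Choose $\epsilon$ with $B(\epsilon)=\min(1,\psi_{nm})$. Then $nB(\epsilon)\le D(\epsilon)$ and $\epsilon\le m^{-1/2}$. Put $a=\epsilon^{1/r}$ and $b=\epsilon^{1/\gamma}$. If $\sigma\le\kappa$, the inequality $B(\epsilon)\le1$ forces $\epsilon^{-1/\sigma}\ge N$. In all cases, therefore,

$$B(\epsilon)=\epsilon^2(m/b^2+\Lambda^{2\kappa}),\qquad\Lambda=\min\{N,1/\min(a,b)\}.$$

We choose a large integer $J\ge2K+2$, then a small $c_0>0$, and then a large $m_0$. The constants $c,C$ below do not depend on $J$ or $c_0$.

*Step 1: the hypotheses.* Put $\ell_0=\lceil aN\rceil$. Fill $[0,1/2]^d$ with cubic blocks $\Gamma$ of $\ell_0^d$ sites, repeated with a period of $J\ell_0$ sites in each direction. Let $s_\Gamma$ be the centre of $\Gamma$. Call the intervals $I_k=[kJb,kJb+b]$ that lie in $[0,1]$ *cells*. For $m\ge m_0$, the number $D'$ of pairs $(\Gamma,k)$ is at least eight and satisfies

$$D'\asymp J^{-d-1}m/(b\ell_0^d)\asymp J^{-d-1}D(\epsilon).$$

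Take smooth functions $\varphi_0,\varphi_1$ with values in $[0,1]$. Let $\varphi_0$ equal one on $[-1/2,1/2]^d$ and be supported in $(-1,1)^d$. Let $\varphi_1$ be supported in $(0,1)$, with $\varphi_1(t)=t$ on $[1/4,3/4]$. For $\omega\in\{0,1\}^{D'}$ and $\delta=c_0\epsilon$, put

$$q_\omega(s,z)=z+\delta\sum_{\Gamma,k}\omega_{\Gamma k}\,\varphi_0\Big(\frac{s-s_\Gamma}{\ell_0/N}\Big)\varphi_1\Big(\frac{z-kJb}b\Big).$$

Take $\boldsymbol\beta=(q_\omega,0,\dots,0)^T$ and $\boldsymbol\alpha=0$. The perturbation of $z$ has norm at most $Cc_0$ in each of the three senses of A2. Hence these parameters belong to $\Theta$ for small $c_0$. Any two are $\delta$-close, so (1) and (3) give

$$n\,\mathrm{KL}(P_\omega,P_{\omega'})\le Cc_0^{\,c}D(\epsilon).\tag{6}$$

By the Varshamov–Gilbert bound, there are at least $2^{D'/8}$ words that pairwise differ in at least $D'/8$ places. Fix two of them, with inverse maps $h$ and $\tilde h$.

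*Step 2: separation when $W$ is observed.* Put $\bar h=(h+\tilde h)/2$. Each of $h_j,\tilde h_j,\bar h_j$ maps every cell onto itself, is the identity off the cells, and has derivative in $[1/2,2]$. Let $\bar{\mathbb E}$ refer to the model $Y_j=\bar h_j^{-1}(Z_j)$, and put $v=\tilde h(\mathbf Y)-h(\mathbf Y)$.

Let $\mathbf L$ be the lower Cholesky factor of $\Sigma$. Apply Lemma A.4 to $w\mathbf L^{-1}h$ and $w\mathbf L^{-1}\tilde h$. The Hellinger affinity $\int\sqrt{dP\,dQ}$ of the two laws of $(\mathbf Y,W)$ is then $\rho_{YW}=\bar{\mathbb E}e^{-\Xi}$, where

$$\Xi=\tfrac18W^2\|v\|_\Sigma^2+\sum_j\Psi\big(\log\{\tilde h_j'(Y_j)/h_j'(Y_j)\}\big).$$

Put $\ell=2\ell_0$ if $a\le b$, and $\ell=\lceil JbN\rceil$ otherwise. Then $c\Lambda/J\le N/\ell\le\Lambda$, and $K\ell/N\le1/2$ for $m\ge m_0$. Say that a site $s_j\in\Gamma$ is *marked* if both of the following hold:

(i) $1/2\le W\le2$, and $Y_j$ is in the middle third of a cell $I_k$ with $\omega_{\Gamma k}\ne\omega'_{\Gamma k}$;

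(ii) $v$ vanishes at the $K$ sites $s_j+(i\ell/N,0,\dots,0)$, $1\le i\le K$.

At a marked site, one of $h_j,\tilde h_j$ is the identity near $Y_j$. The other moves $Y_j$ by at most $\delta\le b/12$, and so sends it into the middle half of the cell. Consequently,

$$|(\nabla_\ell v)_j|=|v_j|\ge\delta/4,\qquad|\log\{\tilde h_j'(Y_j)/h_j'(Y_j)\}|=\log(1+\delta/b).$$

If $X$ is the number of marked sites, Lemma A.1(c) yields

$$\Xi\ge c\,(X/m)\,\delta^2\{m/b^2+(N/\ell)^{2\kappa}\}.\tag{7}$$

We may take $c\le1$, and then the right side is at most $B(\epsilon)\le1$.

Each cell at which the words differ contributes at least $cb$ to the probability of (i). If $a\le b$, then (ii) always holds, because the $K$ sites lie outside all spatial supports.

If $a>b$, condition on $Z_j$ and on a value $W\le2$. The correlation at lag $t$ lies in $[0,1-c|t|^2]$ for $|t|\le1$. Each of the $K$ other values of $Z$ is therefore normal with standard deviation at least $c\ell/N\ge cJb$. Its density is unimodal and bounded by $C/(Jb)$, so it gives the union of the cells a probability at most $C/J$. Thus (ii) has conditional probability at least $1/2$ for large $J$.

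In both cases, $\bar{\mathbb E}X\ge cb\ell_0^dD'\ge cJ^{-d-1}m$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, (7) gives

$$1-\rho_{YW}\ge\mathcal E:=cJ^{-d-1}\delta^2\{m/b^2+(N/\ell)^{2\kappa}\}\ge c_Jc_0^2B(\epsilon),\tag{8}$$

where $c_J>0$ may depend on $J$.

*Step 3: removing $W$.* This step is needed only when $\varrho<\infty$. Put

$$U=\varrho+\|h(\mathbf Y)\|_\Sigma^2,\qquad\tilde U=\varrho+\|\tilde h(\mathbf Y)\|_\Sigma^2,\qquad R=\frac{\tilde U-U}{\tilde U+U}.$$

The two conditional laws of $W^2$ given $\mathbf Y$ are gamma, with shape $(m+\varrho)/2$ and rates $U/2$ and $\tilde U/2$. Their affinity is $(1-R^2)^{(m+\varrho)/4}$. For large $m$, the affinity $\rho_Y$ of the two laws of $\mathbf Y$ therefore satisfies

$$\rho_Y-\rho_{YW}\le\tfrac12(\mathbb E_\omega+\mathbb E_{\omega'})\min(1,mR^2).$$

By symmetry, it suffices to consider $\mathbb E_\omega$. Under this law, $S=W^2U$ is $\chi^2_{m+\varrho}$, and $W^2(\tilde U-U)=2\langle\mathbf G,V\rangle_\Sigma+\|V\|_\Sigma^2$. On $\{S\ge m/2\}$, we have

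$$\min(1,mR^2)\le Cm^{-1}\langle\mathbf G,V\rangle_\Sigma^2+Cm^{-1/2}\|V\|_\Sigma^2.$$

The complementary event has probability at most $e^{-cm}$. The triangle inequality and Lemma A.1(b) always give $R^2\le\|v\|_\Sigma^2/\varrho\le CN^{2\kappa}\epsilon^2$. Hence that event contributes at most $Cm^{-1/2}B(\epsilon)$.

By (2) and (3), $\mathbb E\langle\mathbf G,V\rangle_\Sigma^2\le CB(\epsilon)+2\mathbb E(\sum_ju_j')^2$. At most $CJ^{-d}m$ sites lie in the spatial supports. At each of them, $|u_j'|\le C\delta/b$, and $u_j'\ne0$ with probability at most $C/J$. At all other sites, $u_j'=0$. The Cauchy–Schwarz inequality now gives

$$\rho_Y-\rho_{YW}\le CJ^{-2d-1}m\delta^2/b^2+Cm^{-1/2}B(\epsilon).$$

The first term is at most $\mathcal E/4$ for large $J$, whatever $c_0$ is. The second is at most $\mathcal E/4$ for large $m_0$. Hence $H^2(P_\omega,P_{\omega'})=2(1-\rho_Y)\ge\mathcal E$.

*Step 4: conclusion.* Choose $c_0$ so small that (6) is at most $\frac1{16}\log2^{D'/8}$. By Fano's method (Tsybakov, 2009, Theorem 2.5), every estimator has $H^2\ge\mathcal E/4$, with probability bounded away from zero, under one of the hypotheses. The theorem follows from (8). ∎

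### A.3 Proofs of Theorem 4.2 and Corollary 4.1

Write $\epsilon=\epsilon_*$. We first show that $\log|\mathcal N|\le CD(\epsilon)$. The parameter $\boldsymbol\alpha$ contributes at most $C\{1+\log(1/\epsilon)\}\le CD(\epsilon)$. If $\epsilon\le N^{-r}$, cover the $pm$ univariate $C^\gamma$ balls separately. Each has entropy at most $C\epsilon^{-1/\gamma}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Otherwise, we use the usual argument for anisotropic classes. Let $\Pi_k$ be tensor-product piecewise polynomial interpolation, of a fixed high degree, on boxes with sides of order $2^{-k/r}$ in $s$ and $2^{-k/\gamma}$ in $z$. Put $\Pi_{-1}=0$. By A2, $\|\boldsymbol\beta-\Pi_k\boldsymbol\beta\|_\infty\le C2^{-k}$. Thus $(\Pi_k-\Pi_{k-1})\boldsymbol\beta$ lies in a ball of radius $C2^{-k}$ in a space of dimension at most $C2^{k(d/r+1/\gamma)}$.

For $0\le k\le k_0$, cover this ball to accuracy $2^{k-2k_0}$. The total error is at most $C2^{-k_0}$, and the total entropy is at most

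$$C\sum_{k\le k_0}2^{k(d/r+1/\gamma)}(k_0-k+1)\le C2^{k_0(d/r+1/\gamma)}.$$

Take $2^{-k_0}$ to be a small multiple of $\epsilon$. In both cases, the centres can be moved into $\Theta$ at the cost of doubling the radius.

Now fix $\theta$, and let $\theta'\in\mathcal N$ be $\epsilon$-close to it. The joint density of the Bayes mixture is at least $|\mathcal N|^{-1}\prod_ip_{\theta'}$. Convexity and the chain rule for the divergence give

$$\mathbb E_\theta\mathrm{KL}(P_\theta,\hat P_{\rm mix})\le\mathrm{KL}(P_\theta,P_{\theta'})+n^{-1}\log|\mathcal N|.$$

Next, let $\rho(t)=1-H^2(P_\theta,P_t)/2$. The variable

$$\sum_{t\in\mathcal N}\rho(t)^{-n}\prod_{i=1}^n\{p_t(\mathbf Y_i\mid\mathbf x_i)/p_\theta(\mathbf Y_i\mid\mathbf x_i)\}^{1/2}$$

has mean $|\mathcal N|$. Keep only the term $t=\hat\theta$, whose likelihood is at least that of $\theta'$. Take logarithms and apply Jensen's inequality. Since $H^2\le-2\log\rho$, we obtain

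$$\mathbb E_\theta H^2(P_\theta,P_{\hat\theta})\le\mathrm{KL}(P_\theta,P_{\theta'})+2n^{-1}\log|\mathcal N|.$$

By Lemma A.3, both bounds are at most $C\{B(\epsilon)+D(\epsilon)/n\}\le C\psi_{nm}$. As $H^2\le2$, this proves Theorem 4.2.

For the corollary, put $\epsilon_0=m^{-\iota}$. Then $1\le B(\epsilon_0)\le2$ and $D(\epsilon_0)=m^\chi$. For every $\epsilon$, the value $\psi_{nm}$ lies between $B(\epsilon)$ and $D(\epsilon)/n$. By (1), for all $0<t\le1$,

$$\min(1,m^\chi/n)\le\psi_{nm}\le\max(2t^c,\ t^{-C}m^\chi/n).$$

So $\psi_{nm}\to0$ if and only if $n/m^\chi\to\infty$. Conclude by Theorems 4.1 and 4.2 and the inequalities $H^2/2\le\mathrm{TV}\le H\le\mathrm{KL}^{1/2}$. ∎

### A.4 Proof of Theorem 4.3

Here constants may also depend on $\theta$, $\mu$, the three levels and the bound in B1. In Steps 1 and 2, the training data are fixed and expectations refer to a new image.

*Step 1: a bound valid for every fitted correlation matrix.* Fix $\mathbf x$. Let $\hat F_j$ be the fitted marginal distribution functions, and put $\hat h_j=F^{-1}\circ\hat F_j$ and $g_j=\hat h_j\circ q(s_j,\cdot)$. Let $\mathbf L$ and $\hat{\mathbf L}$ be the true and fitted lower Cholesky factors.

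Apply Lemma A.4 to $w\mathbf L^{-1}h$ and $w'\hat{\mathbf L}^{-1}\hat h$. With $Z_j=h_j(y_j)$ and $A_j=\log\{g_j'(Z_j)\mathbf L_{jj}/\hat{\mathbf L}_{jj}\}$, this gives

$$\sqrt{p(y\mid w)\hat p(y\mid w')}\le\bar p_{w,w'}(y)\,e^{-\Xi_*},\qquad\Xi_*=\inf_t\sum_j\Psi(t+A_j),$$

where $\bar p_{w,w'}$ is a probability density.

Suppose that $\varrho<\infty$. For any rescaled $\chi_k$ density $\pi$, the integral $b_k=\int\{\pi(w)/w\}^{1/2}dw$ does not depend on the scale. Direct calculation gives $b_k^2=\Gamma(1/2)\Gamma(k/4)/\Gamma(k/4+1/2)$, which is of order $k^{-1/2}$ for large $k$. The density $\pi$ of $W$ is of this type with $k=\varrho$. Its conditional density given $y$ is of this type with $k=m+\varrho$. By Bayes' formula,

$$\sqrt{p(y)}=b_{m+\varrho}^{-1}\int\sqrt{p(y\mid w)}\,\{\pi(w)/w\}^{1/2}dw,$$

and likewise for $\hat p$. Thus $\sqrt{p\hat p}\le C\sqrt m\,\bar p\,e^{-\Xi_*}$ for some probability density $\bar p$. This also holds when $\varrho=\infty$. Since $\mathbb E\log(p/\bar p)\ge0$, we obtain

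$$\mathbb E\log(p/\hat p)\ge2\mathbb E\Xi_*-\log m-C.\tag{9}$$

*Step 2: reduction to three quantiles.* Let $j\mapsto j'$ shift the first coordinate cyclically by $\lfloor N/2\rfloor$ sites. Since $\Psi$ is even and convex,

$$\Xi_*\ge\sum_j\Psi\{(A_j-A_{j'})/2\}\ge c\sum_j\min\{1,(A_j-A_{j'})^2\}.$$

Put $z_l=F^{-1}(\tau_l)$ and $I=[z_1-1,z_3+1]$. As $|s_j-s_{j'}|\ge1/3$, the density of $(Z_j,Z_{j'})$ is at least $c$ on $I^2$. Therefore

$$\mathbb E\Xi_*\ge c\sum_j\inf_t\int_I\min\{1,(\log g_j'(z)-t)^2\}\,dz.\tag{10}$$

Define $v_{jl}=h_j(\mathbf x^T\hat{\boldsymbol\beta}_l(s_j))-z_l$, so that $g_j(z_l+v_{jl})=z_l$. Put

$$\zeta_{jl}=\frac{v_{j,l+1}-v_{jl}}{z_{l+1}-z_l}\quad(l=1,2),\qquad\Delta_j=\zeta_{j2}-\zeta_{j1}=\sum_{l=1}^3k_lv_{jl}.$$

The $k_l$ are constants, and $k_3\ne0$. Call $(j,\mathbf x)$ *good* if $\max_l|v_{jl}|\le\min(1,z_2-z_1,z_3-z_2)/4$.

For a good pair, the interval $I'=[z_1+v_{j1},z_3+v_{j3}]$ lies in $I$. The map $g_j$ sends it onto $[z_1,z_3]$, so B1 gives $g_j'\le C$ on $I'$. After restricting the integral in (10) to $I'$, we may therefore assume $e^t\le C$. Then $|g_j'-e^t|\le C\min(1,|\log g_j'-t|)$.

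The point $z_2+v_{j2}$ splits $I'$ into two intervals of length at least $c$. The averages of $g_j'$ on them are $1/(1+\zeta_{j1})$ and $1/(1+\zeta_{j2})$, with $|\zeta_{jl}|\le1/2$. By Jensen's inequality, the $j$th term of (10) is at least $c\Delta_j^2$.

Let $e_j=\max_l|\hat{\boldsymbol\beta}_l(s_j)-\boldsymbol\beta_{\tau_l}(s_j)|$. Since $h_j$ is Lipschitz, $|v_{jl}|\le Ce_j$. For a pair that is not good, it follows that $|\Delta_j|\le Ce_j^2$. Let a bar denote the average over $j$ and $\mathbf x\sim\mu$. Then (9), (10), Jensen's inequality and B3 give

$$\mathrm{KL}(P_\theta,\hat P)\ge cm\{\bar\Delta+o_P(n^{-1/2})\}^2-\log m-C.\tag{11}$$

*Step 3: the balance condition forces a fluctuation.* Fix $l$. Let $M_j(t)$ be the supremum, over $|\mathbf b|\le t$, of the absolute value of the centred empirical process, scaled by $\sqrt n$, at the function

$$1\{Y(s_j)\le\mathbf x^T(\boldsymbol\beta_{\tau_l}(s_j)+\mathbf b)\}-1\{Y(s_j)\le\mathbf x^T\boldsymbol\beta_{\tau_l}(s_j)\}.$$

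These functions form a VC class whose index depends only on $p$. Their envelope has second moment at most $C\min(1,t)$. The maximal inequality for such classes gives $\mathbb EM_j(t)^2\le C\min(1,t)$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). For each $t>0$,

$$\frac1m\sum_jM_j(e_j)\le\frac1m\sum_jM_j(t)+\Big\{\frac1m\sum_jM_j(\infty)^2\Big\}^{1/2}\Big\{\frac1{mt^2}\sum_je_j^2\Big\}^{1/2}.$$

The first term has mean at most $C\sqrt t$, and the second is $o_P(1)$ by B3. Hence the left side is $o_P(1)$. The same argument applies with strict inequalities.

Since $F''$ is bounded, Taylor's formula and B3 show that both counts in B2, divided by $nm$, equal

$$\frac1{nm}\sum_{i,j}1\{Z_i(s_j)\le z_l\}+F'(z_l)\bar v_l+o_P(n^{-1/2}).$$

By B2, $\tau_l$ lies between them. Solving for $\bar v_l$ gives

$$\bar\Delta=-\frac1n\sum_{i=1}^nQ_i+o_P(n^{-1/2}),\qquad Q_i=\frac1m\sum_{j,l}\frac{k_l}{F'(z_l)}\big(1\{Z_i(s_j)\le z_l\}-\tau_l\big).$$

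The $Q_i$ are independent, identically distributed, centred and uniformly bounded. To bound their variance below, consider the events

$$\{z_2<Z(s)<z_3\text{ for all }s\in\mathcal S\},\qquad\{Z(s)>z_3\text{ for all }s\in\mathcal S\}.$$

Constant functions belong to the reproducing kernel Hilbert space of $G$ on $\mathcal S$, and hence to its support in $C(\mathcal S)$. Both events therefore have positive probabilities, which do not depend on $m$. The variable $Q_i$ is constant on each event, and the two values differ by $k_3/F'(z_3)$. Thus $\operatorname{Var}(Q_i)\ge c$.

The Berry–Esseen theorem now gives $\limsup\mathbb P(\sqrt n|\bar\Delta|\le t)\le Ct$ for every $t>0$. Since $\log m=o(m/n)$, the theorem follows from (11). ∎
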